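# Short proofs for bounds and testability in continuous instrumental variable models

Claude

*Autonomous unpublished manuscript*

## Abstract

This article gives elementary proofs of the two results of Gunsilius (2018). The main result concerns instrumental variable models with variables in $[0,1]$, an instrument independent of the unobservables, and continuous response paths that satisfy Kolmogorov's moment condition. It states that the sharp bounds on a counterfactual probability are the infimum and supremum of a linear program over measures on the unit square. We index each path by a decimal number that records which rational polynomials lie below it. Weierstrass' approximation theorem recovers the path from this number, and the result follows in a few lines. No extension, continuity or isomorphism theorem is needed. The other result is Pearl's conjecture: on Polish spaces, every law under which the treatment is nonatomic given the instrument is generated by an instrumental variable model. We prove it by splitting repeatedly at conditional medians.

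## 1 Introduction

When treatment, outcome and instrument are binary, there are sixteen ways in which an individual can respond. Balke & Pearl (1994, 1997) number these response types and bound causal effects by optimizing over their shares in the population. When the variables are continuous, a response type is a pair of functions. The main theorem of Gunsilius (2018, Theorem 1) says that such pairs can still be numbered, now by the points of $[0,1]^2$, and that the bounds are again the values of a linear program.

Nearly all of the work in the original proof goes into the numbering. That proof constructs the processes by Kolmogorov's extension theorem and partitions $\mathbb R^{[0,1]}$ into dyadic quasi-intervals. It then maps a subset of Baire space onto a Hölder space, following Kuratowski (1934) and Hess (1982). Finally, a Kolmogorov–Chentsov estimate shows that no probability is lost along the way.

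We replace these steps by two formulas. Let $p_1,p_2,\dots$ list the rational polynomials, truncated to take values in $[0,1]$. A continuous path $f:[0,1]\to[0,1]$ and its index $t$ determine each other through

$$
t=\sum_{n:\ p_n\le f}10^{-n},\qquad f(x)=\limsup_{n\to\infty}\ (n\text{-th digit of }t)\cdot p_n(x).
$$

Substituting these indices for the unobservables changes almost no individual's responses. Under the assumptions of the original theorem (variables in $[0,1]$, an independent instrument, continuous paths and moment bounds), this shows that the bounds are valid and sharp.

Gunsilius (2018) also treats the conjecture of Pearl (1995) that the model has no testable implications when the treatment is nonatomic given the instrument. We include a separate short proof, for variables in Polish spaces. In both cases the contribution is the proof and not the statement.

Section 2 describes the model and earlier work. Section 3 treats Pearl's conjecture, section 4 treats the main theorem, and section 5 concludes. The entire proof of the main theorem is in subsection 4.2, and a reader interested only in it needs just model (1) and subsections 4.1 and 4.2. All other proofs are in the appendix.

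## 2 Formal setting and relation to the literature

The model is

$$
Y=h(X,V),\qquad X=g(Z,U).\tag{1}
$$

The outcome $Y$, the treatment $X$ and the instrument $Z$ are observed. The variables $V$ and $U$ are unobserved and may depend on each other. The production functions $h$ and $g$ are unknown Borel functions. The quantity to be bounded is the counterfactual probability

$$
F_{Y|X^*=x_0}(y^*):=P\big(h(x_0,V)\le y^*\big).
$$

The idea of replacing an unobservable by a label for the response function it induces comes from Balke & Pearl (1994). Its continuous version, and the program studied here, are due to Gunsilius (2018). Gunsilius (2020) restates the program with a single latent index and approximates it by sampling paths. Kilbertus, Kusner & Silva (2020) work with parametric families of response functions.

The closest recent work is Costa & Gunsilius (2026). They let the latent type range over a Polish space, which in their examples consists of the pairs of response functions themselves. They define the sharp bound as the value of a program over laws on that space, so their formulation has no need for scalar indices.

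That formulation suggests the shortest route to the theorem on $[0,1]^2$ that we know of from existing results. One checks that the paths are random elements of the Polish space $C([0,1])$, and then carries their law to the unit square by the Borel isomorphism theorem (Kechris 1995, Theorem 15.6). This is brief on the page because the construction of the indexing sits inside the cited theorem. Lemma 2 below does that construction in full, in one paragraph, and gives formulas for the kernels of the program.

The coding device itself is classical. It is a Dedekind cut for functions, and the same idea produces universal sets in descriptive set theory (Kechris 1995, section 22).

On testability, Pearl (1995) reduced his conjecture to finding a first stage that is one-to-one in the instrument. Bonet (2001) sketched an argument for finite-valued $Y$ and $Z$. Gunsilius (2018) proposed to make the first stage invertible in both arguments, by iterated permutations and transfinite induction. He allows $P_Z$ finitely many atoms, a restriction dropped in the work published as Gunsilius (2021).

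We keep Pearl's reduction and Gunsilius's target. Our construction borrows two ideas from cryptography: the one-time pad (Shannon 1949), and hiding a bit in a nearly unbiased function of a sample (Hopper, Langford & von Ahn 2002).

## 3 First result: Pearl's conjecture

**Theorem A** (Pearl's conjecture). *Let $Y,X,Z$ take values in Polish spaces, and let $P_{X|Z=z}$ be nonatomic for almost every $z$. Then the law of $(Y,X,Z)$ is generated by a model (1) in which $V,U$ take values in $[0,1]$ and $Z\perp\!\!\!\perp(V,U)$. Moreover, $U$ can be taken uniform and, for almost every $z$, $g(z,\cdot)$ can be taken to be a measure preserving isomorphism, modulo null sets, from Lebesgue measure to $P_{X|Z=z}$.*

The theorem rests on the following lemma. It constructs a continuous Latin square, which Gunsilius calls a Condorcet cycle.

**Lemma 1.** *Let $X,Z$ take values in $[0,1]$, and let $P_{X|Z=z}$ be nonatomic for almost every $z$. Then there is a uniform random variable $U$, independent of $Z$, such that each of $X,Z,U$ is almost surely a Borel function of the other two.*

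Once $Z$ can be computed from $(X,U)$, the second stage can imitate any direct effect of the instrument.

To construct $U$, we ask a sequence of yes-or-no questions about $X$. Each is balanced given $Z$ and the earlier answers, so the answers are fair coins independent of $Z$. The odd-numbered questions locate $X$. The even-numbered questions are chosen so that, with finitely many errors, they can be answered from $X$ without knowing $Z$.

We then flip the even-numbered answers according to a code for $Z$ in which every bit is repeated infinitely often. The resulting coins are still fair, and they are the digits of $U$. Someone who knows $Z$ can undo the flips and find $X$. Someone who knows $X$ can detect the flips and find $Z$. The proofs are in appendices B.1 and B.2.

## 4 Main result: Bounds on causal effects

### 4.1 Assumptions and intuition

The assumptions are those of Gunsilius (2018).

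**Assumption 1** (Exclusion restriction). $Z\perp\!\!\!\perp(V,U)$.

**Assumption 2** (Regularity). *All five variables take values in $[0,1]$, and $h,g$ map $[0,1]^2$ into $[0,1]$.*

**Assumption 3** (Paths). *(a) For given positive constants $\alpha,\beta,\gamma,\delta,c_y,c_x$ and all $x,x',z,z'\in[0,1]$,*

$$
E|h(x,V)-h(x',V)|^\alpha\le c_y|x-x'|^{1+\beta},\qquad E|g(z,U)-g(z',U)|^\gamma\le c_x|z-z'|^{1+\delta}.
$$

*(b) The paths $h(\cdot,V)$ and $g(\cdot,U)$ are almost surely continuous.*

Gunsilius displays only (a). He states (b) as a standing assumption in his running example (2), and his program contains only continuous paths. Subsection 4.3 also covers the reading in which (a) alone is assumed.

A *structure* is a triple $(h,g,\mu)$, where $h,g$ are as in Assumption 2 and $\mu$ is a probability measure on $[0,1]^2$. It generates $(Y,X,Z)$ through (1), with $(V,U)\sim\mu$ drawn independently of $Z\sim P_Z$. A structure is *admissible* if it satisfies Assumption 3 and generates the observed law. The *identified set* consists of the values of $F_{Y|X^*=x_0}(y^*)$ over all admissible structures. Its infimum and supremum are the *sharp bounds*.

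Finding this set means varying $h$, $g$ and $\mu$ together. The point of the theorem is that $h$ and $g$ may be fixed once and for all. Only $\mu$ then varies, and it enters linearly.

**Running example.** Let $Z$ be a prescribed dose, $X$ the dose taken and $Y$ a measure of recovery. Give every patient the same infinite questionnaire, whose $n$-th item asks whether her dose-response curve lies above $p_n$ everywhere. Two different continuous curves never produce the same answers. The completed questionnaire, read as a decimal number, can therefore stand in for $V$. A second copy, filled in for the curve from prescribed dose to dose taken, can stand in for $U$. $\triangle$

### 4.2 The formal result: The linear programs and the indexing

Let $p_1,p_2,\dots$ list the functions $\min\{1,\max\{0,q\}\}$ on $[0,1]$, where $q$ is a polynomial with rational coefficients. Each function is listed infinitely often. For $t\in[0,1]$, put $d_n(t)=1$ if the $n$-th decimal digit $\lfloor10^nt\rfloor\bmod10$ equals $1$, and $d_n(t)=0$ otherwise. Define

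$$
\Phi(x,t):=\limsup_{n\to\infty}d_n(t)\,p_n(x),\qquad Y_x(v):=\Phi(x,v),\qquad X_z(u):=\Phi(z,u).\tag{2}
$$

As an upper limit of Borel functions, $\Phi:[0,1]^2\to[0,1]$ is Borel.

Let $\mathcal P^*([0,1]^2)$ be the set of probability measures $\mu$ under which the processes $Y_x$ and $X_z$ satisfy Assumption 3. Part (a) is a family of linear inequalities in $\mu$, and part (b) restricts the set of indices that carries $\mu$.

**Theorem 1** (Linear programs for counterfactual probabilities). *Let Assumptions 1–3 hold, and fix $y^*,x_0\in[0,1]$. Consider the programs*

$$
\begin{aligned}
&\underset{\mu\in\mathcal P^*([0,1]^2)}{\inf/\sup}\quad\int\mathbf 1_{[0,y^*]}\big(Y_{x_0}(v)\big)\,\pi_1\mu(dv)\\
&\text{s.t.}\quad F_{Y,X|Z=z}(y,x)=\int\mathbf 1_{[0,y]\times[0,x]}\big(Y_{X_z(u)}(v),\,X_z(u)\big)\,\mu(dv,du),
\end{aligned}\tag{3}
$$

*with the constraint imposed for almost every $z$ and all $(y,x)\in[0,1]^2$. The values that the objective takes on feasible measures form exactly the identified set of $F_{Y|X^*=x_0}(y^*)$. In particular, the two programs give the sharp lower and upper bounds.*

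We write infimum and supremum because attainment is proved neither here nor in the original. By the theorem, a program attains its value exactly when some admissible structure does.

The proof needs one lemma. For any function $f:[0,1]\to[0,1]$ define its index

$$
\iota(f):=\sum_{n\ge1}10^{-n}\,\mathbf 1\{p_n(r)\le f(r)\text{ for all rational }r\in[0,1]\}.
$$

**Lemma 2** (Indexing). *If $h:[0,1]^2\to[0,1]$ is Borel, then so is $v\mapsto\iota(h(\cdot,v))$. If $f:[0,1]\to[0,1]$ is continuous, then $\Phi(\cdot,\iota(f))=f$.*

*Proof.* Each digit of $\iota(h(\cdot,v))$ is defined by countably many Borel conditions on $v$, which gives the first claim. If $f$ is continuous, then $d_n(\iota(f))=1$ exactly when $p_n\le f$ on all of $[0,1]$. Hence $\Phi(\cdot,\iota(f))\le f$. Given $\varepsilon>0$, Weierstrass' theorem applied to $f-\varepsilon/2$ gives a rational polynomial $q$ with $f-\varepsilon\le q\le f$. Truncation preserves both inequalities, so $f-\varepsilon\le p_n\le f$ for infinitely many $n$. Hence $\Phi(\cdot,\iota(f))\ge f-\varepsilon$. $\square$

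*Proof of Theorem 1.* In the structure $(\Phi,\Phi,\mu)$ the instrument is independent of $(V,U)$. By Fubini's theorem, the right side of the constraint is therefore the conditional distribution function of $(Y,X)$ given $Z=z$ in that structure. So $\mu$ is feasible if and only if $(\Phi,\Phi,\mu)$ is admissible, and the objective is the counterfactual probability of this structure. Thus every feasible value lies in the identified set.

Conversely, take any admissible structure, with production functions $h,g$ and unobservables $(V,U)$. Put

$$
V':=\iota\big(h(\cdot,V)\big),\qquad U':=\iota\big(g(\cdot,U)\big),
$$

and let $\mu$ be the law of $(V',U')$. By Lemma 2 this pair is a Borel function of $(V,U)$, so it is independent of $Z$. Also by Lemma 2, almost surely

$$
\Phi(\cdot,V')=h(\cdot,V)\quad\text{and}\quad\Phi(\cdot,U')=g(\cdot,U)\quad\text{on all of }[0,1].
$$

Hence $(\Phi,\Phi,\mu)$ has the same paths as the given structure. It therefore satisfies Assumption 3 with the same constants, generates the same $(Y,X,Z)$, and has the same counterfactual probability. So $\mu$ is feasible and yields the given point of the identified set. $\square$

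Since entire paths are preserved, the proof applies word for word to other objectives.

**Corollary 1** (Other causal effects). *Let Assumptions 1–3 hold, let $x_0,\dots,x_k\in[0,1]$, and let $\Lambda$ be bounded and Borel. The identified set of $E\,\Lambda(h(x_0,V),\dots,h(x_k,V))$ is the set of values of $\int\Lambda(Y_{x_0}(v),\dots,Y_{x_k}(v))\,\pi_1\mu(dv)$ over the feasible measures of (3).*

The choice $\Lambda(y_0,y_1)=y_1-y_0$ gives the average treatment effect.

### 4.3 The role of the indexing and of continuity

The proof of Theorem 1 is complete. This subsection checks that no strength was lost through our choice of indexing or our reading of Assumption 3.

Gunsilius presents his indexing as one possible choice. It uses Borel isomorphisms onto Hölder spaces, and any such choice gives the same bounds as (2).

**Proposition 1** (Other indexings). *Let $0<\lambda_Y<\beta/\alpha$ and $0<\lambda_X<\delta/\gamma$. Let $\phi_V,\phi_U$ be Borel isomorphisms from Borel subsets of $[0,1]$ onto $C^{0,\lambda_Y}([0,1])$ and $C^{0,\lambda_X}([0,1])$. Under Assumptions 1–3, Theorem 1 also holds with $Y_x(v)=\phi_V(v)(x)$ and $X_z(u)=\phi_U(u)(z)$, where $\mu$ is required to be carried by indices of $[0,1]$-valued paths.*

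Next consider part (b) of Assumption 3. Part (a) guarantees a continuous modification of $h(\cdot,V)$. But $X$ depends on $V$, so passing to that modification can change $Y$.

For example, let $\alpha=\beta=\delta=1$, $\gamma=2$ and $c_x=1/4$. Let $Z$ be uniform on $\{0,1\}$, let $U=V$ be uniform on $[0,1]$, and set

$$
g(z,u)=\frac{z+u}{2},\qquad h(x,v)=\mathbf 1\{2x-v\in\{0,1\}\}.
$$

Then $Y=1$, whereas $h(x,V)=0$ almost surely for each fixed $x$. So (a) holds and $F_{Y|X^*=x_0}(1/2)=1$.

Now take any process with continuous paths and $E|Y_x-Y_{x'}|\le c_y|x-x'|^2$. Dividing $[0,x]$ into $m$ equal parts gives $E|Y_x-Y_0|\le c_y/m$ for every $m$, so the paths are almost surely constant. To match the data they must equal $1$. A program that contains only continuous paths therefore returns $0$ for both bounds.

Such programs, including the original one, thus need (b). The indexing (2) also reaches discontinuous paths, and with it (b) can be dropped.

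**Proposition 2** (Moment bounds only). *Theorem 1, with the indexing (2), remains true if part (b) is deleted from Assumption 3, both in the model and in the definition of $\mathcal P^*([0,1]^2)$.*

## 5 Conclusion

Under Assumptions 1–3, the linear program on the unit square comes from one fact: a single explicit function $\Phi$ can serve as both production functions, whatever the true model is. Pearl's conjecture for conditionally nonatomic treatments comes from encoding the instrument in a sequence of median splits.

We have not revisited the results of Gunsilius (2018) on duality, inference and computation. Their proofs use continuity of the path in its index, which Theorem 1 does not need and $\Phi$ does not have.

## References

Balke, A. & Pearl, J. (1994), Counterfactual probabilities: Computational methods, bounds and applications, *in* 'Proceedings of the Tenth Conference on Uncertainty in Artificial Intelligence', pp. 46–54.

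Balke, A. & Pearl, J. (1997), 'Bounds on treatment effects from studies with imperfect compliance', *Journal of the American Statistical Association* **92**(439), 1171–1176.

Bonet, B. (2001), Instrumentality tests revisited, *in* 'Proceedings of the Seventeenth Conference on Uncertainty in Artificial Intelligence', pp. 48–55.

Costa, B. N. & Gunsilius, F. F. (2026), 'Partial identification with entropy regularized optimal transport', *arXiv:2609.40156*.

Gunsilius, F. F. (2018), Testability and bounds in continuous instrumental variable models. Job market paper, Brown University, version of November 6.

Gunsilius, F. F. (2020), 'A path-sampling method to partially identify causal effects in instrumental variable models', *arXiv:1910.09502*.

Gunsilius, F. F. (2021), 'Nontestability of instrument validity under continuous treatments', *Biometrika* **108**(4), 989–995. Preprint *arXiv:1806.09517*.

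Hess, H.-U. (1982), A Kuratowski approach to Wiener measure, *in* 'Measure Theory Oberwolfach 1981', pp. 336–346.

Hopper, N. J., Langford, J. & von Ahn, L. (2002), Provably secure steganography, *in* 'Advances in Cryptology – CRYPTO 2002', Springer.

Kechris, A. S. (1995), *Classical Descriptive Set Theory*, Springer.

Kilbertus, N., Kusner, M. J. & Silva, R. (2020), 'A class of algorithms for general instrumental variable models', *arXiv:2006.06366*.

Kuratowski, K. (1934), 'Sur une généralisation de la notion d'homéomorphie', *Fundamenta Mathematicae* **22**, 206–220.

Pearl, J. (1995), On the testability of causal models with latent and instrumental variables, *in* 'Proceedings of the Eleventh Conference on Uncertainty in Artificial Intelligence', pp. 435–443.

Shannon, C. E. (1949), 'Communication theory of secrecy systems', *Bell System Technical Journal* **28**(4), 656–715.

## A Notation and standard facts

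All measures are Borel, and "almost every $z$" refers to $P_Z$. The first marginal of $\mu$ is $\pi_1\mu$. The space $C^{0,\lambda}([0,1])$ consists of the functions with $|f(x)-f(x')|\le M|x-x'|^\lambda$ for some $M$. It carries the Borel sets of the supremum norm.

Besides basic measure theory, Theorem 1 uses only Weierstrass' theorem: polynomials, and hence polynomials with rational coefficients, are uniformly dense in $C([0,1])$.

Proposition 2 uses three more textbook results.

* *Lusin.* Given a Borel function and a probability measure on $[0,1]^2$, there are compact sets of measure arbitrarily close to one on which the restriction of the function is continuous.
* *Tietze.* A continuous $[0,1]$-valued function on a closed subset of $[0,1]^2$ has a continuous $[0,1]$-valued extension.
* *Dini.* Continuous functions on $[0,1]$ that decrease pointwise to zero do so uniformly.

Theorem A passes from $[0,1]$ to Polish spaces through the fact that every Polish space is Borel isomorphic to a Borel subset of $[0,1]$ (Kechris 1995, Theorem 15.6). This fact is used nowhere else.

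## B Proofs omitted from the main text

### B.1 Proof of Lemma 1

*Median splits.* We construct signs $T_n\in\{-1,1\}$, each a Borel function of $(X,Z)$, such that

$$
P(T_n=1\mid\mathscr F_{n-1})=\tfrac12,\qquad\text{where }\mathscr F_{n-1}:=\sigma(Z,T_1,\dots,T_{n-1}).\tag{4}
$$

Suppose $T_1,\dots,T_{n-1}$ have been constructed, and let $\rho_n$ be the conditional law of $X$ given $\mathscr F_{n-1}$. It is $P_{X|Z}$ conditioned on a set of probability $2^{1-n}$, so it is almost surely nonatomic.

For odd $n$ put $w_n(x)=x$. For even $n$ put $w_n(x)=x+s_n(x)$, where $s_n:[0,1]\to\{-1,1\}$ is a nonrandom step function with

$$
E\Big|\int s_n\,d\rho_n\Big|\le2^{-n}.\tag{5}
$$

To find $s_n$, partition $[0,1]$ into $N$ intervals $I_j$ of equal length. The average of $E(\int s\,d\rho_n)^2$ over the $2^N$ sign functions $s$ that are constant on each $I_j$ is

$$
E\sum_j\rho_n(I_j)^2\le E\max_j\rho_n(I_j).
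$$

The distribution function of $\rho_n$ is almost surely uniformly continuous, so the right side tends to zero as $N\to\infty$ by dominated convergence. Hence some $s$ has $E(\int s\,d\rho_n)^2\le4^{-n}$, which gives (5).

In both cases $w_n$ is injective, so the conditional law of $w_n(X)$ given $\mathscr F_{n-1}$ is nonatomic. Let $m_n$ be its smallest median, which is bounded and $\mathscr F_{n-1}$-measurable. Put $T_n=1$ if $w_n(X)>m_n$ and $T_n=-1$ otherwise. Then (4) holds.

*Definition of $U$.* Let $r_2,r_4,\dots$ list each rational in $[0,1]$ infinitely often. For even $n$ put $b_n(z)=1$ if $z\le r_n$ and $b_n(z)=-1$ otherwise. For odd $n$ put $b_n=1$. Define

$$
U_n:=b_n(Z)\,T_n,\qquad U:=\sum_{n\ge1}2^{-n}\,\mathbf 1\{U_n=1\}.
$$

By (4), the $T_n$ are independent fair signs given $Z$, and hence so are the $U_n$. Thus $U$ is uniform and independent of $Z$, and it almost surely determines every $U_n$. By construction it is a Borel function of $(X,Z)$.

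*Recovering $X$.* For odd $n$, the definition of $T_n$ and (4) give

$$
E|X-m_n|=E[T_n(X-m_n)]=E[T_nX].
$$

The $T_n$ are orthonormal, so this tends to zero by Bessel's inequality. A subsequence of the $m_n$ therefore converges almost surely to $X$. Each $m_n$ is almost surely a Borel function of $(Z,U)$, because $T_j=b_j(Z)U_j$. The same then holds for $X$.

*Recovering $Z$.* For even $n$ we have $\{T_n=1\}=\{w_n(X)>m_n\}$ and $\{s_n(X)=1\}=\{w_n(X)>1/2\}$. Given $\mathscr F_{n-1}$, one of these events contains the other. Therefore

$$
P\big(T_n\ne s_n(X)\mid\mathscr F_{n-1}\big)=\Big|\tfrac12-\rho_n(s_n=1)\Big|=\tfrac12\Big|\int s_n\,d\rho_n\Big|.
$$

By (5) and the Borel–Cantelli lemma, almost surely $b_n(Z)=U_ns_n(X)$ for all large even $n$. For each rational $r$, the limit of $U_ns_n(X)$ along the indices with $r_n=r$ thus tells whether $Z\le r$. Hence $Z$ is almost surely a Borel function of $(X,U)$. $\square$

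### B.2 Proof of Theorem A

This is Pearl's reduction. Identify the three spaces with Borel subsets of $[0,1]$. Lemma 1 gives $U$ and Borel functions $g,\kappa,\psi$ such that almost surely

$$
X=g(Z,U),\qquad Z=\kappa(X,U),\qquad U=\psi(X,Z).
$$

Let $Q(x,z,\cdot)$ be the quantile function of $P_{Y|X=x,Z=z}$, and let $R$ be uniform and independent of $(X,Z)$. Then $(Q(X,Z,R),X,Z)$ has the required law, and $(U,R)$ is independent of $Z$.

Let $V$ be obtained by interleaving the binary digits of $U$ and $R$. Define $h(x,v):=Q(x,\kappa(x,u),r)$, where $u$ and $r$ are read from the odd and even digits of $v$. Then $Z\perp\!\!\!\perp(V,U)$ and $h(X,V)=Q(X,Z,R)$ almost surely. Values of $g$ or $h$ outside the embedded spaces occur with probability zero, and we replace them by fixed points of those spaces.

Finally, $g(Z,\psi(X,Z))=X$ and $\psi(g(Z,U),Z)=U$ almost surely. Condition on $Z=z$. For almost every $z$, the map $g(z,\cdot)$ carries Lebesgue measure to $P_{X|Z=z}$, and $\psi(\cdot,z)$ is its inverse outside null sets. $\square$

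### B.3 Proof of Proposition 1

We first recall Kolmogorov's chaining argument, which shows that the paths lie in the given Hölder spaces. Write $\lambda=\lambda_Y$, and let $\Delta_k$ be the largest absolute increment of $h(\cdot,V)$ between neighboring multiples of $2^{-k}$. Assumption 3(a) gives $E\Delta_k^\alpha\le c_y2^{-k\beta}$. Hence $E\sum_k(2^{k\lambda}\Delta_k)^\alpha<\infty$, and $M:=\sup_k2^{k\lambda}\Delta_k$ is almost surely finite.

If $2^{-m-1}<|x-x'|\le2^{-m}$, round $x$ and $x'$ down to multiples of $2^{-k}$ for $k=m,m+1,\dots$. By continuity of the path,

$$
|h(x,V)-h(x',V)|\le2\sum_{k\ge m}\Delta_k\le\frac{2^{1+\lambda}M}{1-2^{-\lambda}}\,|x-x'|^\lambda.
$$

The same argument applies to $g(\cdot,U)$.

Evaluations generate the Borel sets of $C([0,1])$. So $V':=\phi_V^{-1}(h(\cdot,V))$ and $U':=\phi_U^{-1}(g(\cdot,U))$ are almost surely defined Borel functions of $V$ and $U$. The maps $(x,v)\mapsto\phi_V(v)(x)$ and $(z,u)\mapsto\phi_U(u)(z)$, set to zero off the indices of $[0,1]$-valued paths, are Borel production functions. The proof of Theorem 1 now applies with these maps in place of $\Phi$. $\square$

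### B.4 Proof of Proposition 2

The first half of the proof of Theorem 1 is unchanged. For the second half, take a structure that satisfies 3(a) and generates the observed law. Let $\xi$ stand for either $X$ or a constant in $[0,1]$. We construct one Borel function $\tau$ such that

$$
\Phi(\xi,\tau(V))=h(\xi,V)\quad\text{almost surely, for each such }\xi.\tag{6}
$$

Fix $\varepsilon\in(0,1)$. By 3(a) and boundedness, $x\mapsto h(x,V)$ is uniformly continuous into $L^1$. So the linear interpolation $L(\cdot,v)$ of $h(\cdot,v)$ on a fine enough grid satisfies $E|L-h|(x,V)\le\varepsilon$ for all $x$.

By the theorems of Lusin and Tietze, some continuous $\bar h:[0,1]^2\to[0,1]$ equals $h$ on a compact set $K$ with $P((X,V)\notin K)\le\varepsilon$. Put $\chi_j:=\max\{0,1-j\operatorname{dist}(\cdot,K)\}$. The functions

$$
x\mapsto E\big[\chi_j(x,V)\,|\bar h-h|(x,V)\big]
$$

are continuous and decrease to zero as $j\to\infty$. By Dini's theorem, for some $j$ this function is at most $\varepsilon$ everywhere.

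For that $j$ put $f:=\chi_j\bar h+(1-\chi_j)L$. This function is Borel, takes values in $[0,1]$, is continuous in $x$, and equals $h$ on $K$. It satisfies $E|f-h|(\xi,V)\le2\varepsilon$ for each $\xi$.

Let $f_k$ be the function obtained for $\varepsilon=2^{-k}$. The errors are summable, so $f_k(\xi,V)\to h(\xi,V)$ almost surely for each $\xi$. Put $n_0=0$, and let $n_k(v)$ be the least $n>n_{k-1}(v)$ with $\sup_x|p_n(x)-f_k(x,v)|\le1/k$. It exists by Weierstrass' theorem. It is Borel in $v$ because the supremum may be taken over rational $x$. For $\tau(v):=\sum_k10^{-n_k(v)}$ we obtain

$$
\Phi(x,\tau(v))=\limsup_kp_{n_k(v)}(x)=\limsup_kf_k(x,v),
$$

which proves (6).

Put $V':=\tau(V)$, and construct $U'$ in the same way from $(g,Z,U)$ in place of $(h,X,V)$. Then $(V',U')$ is independent of $Z$. At the random arguments, (6) and its counterpart give $X=\Phi(Z,U')$ and $Y=\Phi(X,V')$ almost surely. At constant arguments, they show that the moments in 3(a) and the counterfactual probability are unchanged. The law of $(V',U')$ is therefore feasible and yields the given point of the identified set. $\square$
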